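# Nonconvergence and Chaos in an EM Algorithm for Variable Selection in Finite Mixture of Regression Models

Claude

*Autonomous unpublished manuscript*

Khalili and Chen (2007) select variables in a finite mixture of regression (FMR) model by giving each component a penalty proportional to its mixing proportion. Their EM algorithm leaves this penalty out when it updates the proportions. In this article we show that the resulting iteration admits no general convergence theorem. We construct identifiable normal FMR models with a common variance in which, with probability tending to 1, the iteration fails to converge, although the model is correctly specified and the starting value is the true parameter. With two components, a fitted proportion swings forever between values as near 0 and 1 as we please. With three or more, the proportions can be made to follow any continuous vector field, approximately and on a small neighborhood. Four components suffice for chaos. The examples cover the LASSO, HARD, and SCAD penalties and every tuning sequence with $\gamma_n\to\infty$ and $\gamma_n\le\sqrt n$. They have no intercept, their covariates are rarely nonzero, and they change with $n$ unless $\gamma_n/\sqrt n$ is constant. In contrast, we prove local convergence for HARD and SCAD in a fixed regular model when $\gamma_n\to\infty$ and $\gamma_n=o(\sqrt n)$.

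KEY WORDS: EM algorithm; Horseshoe; LASSO; Mixture model; Nonconvergence; SCAD.

## 1. INTRODUCTION

An FMR model describes a population whose unobserved groups respond differently to the same covariates. Khalili and Chen (2007) proposed selecting the covariates of all groups at once by penalized likelihood, and the approach is still being extended (Joshy, Feng, Stelter, Deeth, and Cooper 2026; Khalili, Liu, Nguyen, and Ho 2026).

The original penalty involves the mixing proportions, which complicates the M step. Khalili and Chen therefore kept the update of the proportions from the unpenalized EM algorithm, and supported this shortcut by simulation. Their theorems concern local maximizers of the penalized likelihood. It is natural to ask whether the theory can be extended to the sequence that the algorithm computes.

Later authors obtained guarantees by changing the algorithm. Städler, Bühlmann, and van de Geer (2010) added a line search for the proportions, and proved convergence to stationary points when the penalty is unweighted. Chrétien, Hero, and Perdry (2012) analyzed exact blockwise maximization. Lloyd-Jones, Nguyen, and McLachlan (2018) pointed out that the shortcut has no guarantee of ascent or convergence, and reduced the exact update to finding one root. We know of no earlier proof that the original iteration can fail to converge. The classical nonconvergent EM and generalized EM sequences (Boyles 1983; Vaida 2005) are of another kind, because they never decrease their objective function.

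We show that the iteration can fail on typical samples from the model being fitted, even when the error made by the shortcut in each step tends to 0. We also show that, with three or more components, it can imitate any differential equation in the proportions. This second result is in the spirit of those of Smale (1976) for competing species and Andrade, Frongillo, and Piliouras (2021) for learning in games.

Section 2 specifies the algorithm, and Section 3 constructs the models. Section 4 gives the nonconvergence theorems and a complementary convergence theorem. Section 5 discusses the consequences for computation, and Section 6 concludes. The proofs are in the Appendix.

## 2. THE MODEL AND THE ALGORITHM

Let $(x_i,y_i)$, $i=1,\dots,n$, be a random sample with $x_i\in\mathbb R^P$ from the normal FMR model
$$
y\mid x\ \sim\ \sum_{k=1}^K\pi_k\,\mathrm N(x^\top\beta_k,\sigma^2).
$$
The order $K$ is known. We write $\Psi=(\pi,\beta_1,\dots,\beta_K,\sigma^2)$ for the parameter, $\Psi_0$ for its true value, and $\varphi$ for the standard normal density. The penalized log-likelihood is
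$$
l_n(\Psi)-\sum_k\pi_k\sum_jp_n(\beta_{kj}),
$$
where $l_n$ is the log-likelihood. All components share a nonrandom tuning parameter $\gamma_n$. Put $\lambda_n=\gamma_n/\sqrt n$ and $\rho_n(t)=p_n'(t)/n$ for $t>0$. The three penalties of Khalili and Chen (2007) have the following derivatives:

- LASSO: $\rho_n(t)=\lambda_n$.
- HARD: $\rho_n(t)=2(\lambda_n-t)_+$.
- SCAD: $\rho_n(t)=\lambda_n$ for $t\le\lambda_n$, after which it decreases linearly and vanishes beyond a fixed multiple of $\lambda_n$.

Given $\Psi$, the E step computes weights $w_{ik}\propto\pi_k\varphi\{(y_i-x_i^\top\beta_k)/\sigma\}$ with $\sum_kw_{ik}=1$. The next value $\Psi^+$ is defined by
$$
\pi_k^+=\frac1n\sum_iw_{ik},\tag{1}
$$
$$
\frac1n\sum_iw_{ik}x_{ij}(y_i-x_i^\top\beta_k^+)=\sigma^2\pi_k^+\,\frac{\rho_n(|\beta_{kj}|)}{|\beta_{kj}|}\,\beta_{kj}^+,\tag{2}
$$
$$
(\sigma^2)^+=\frac1n\sum_i\sum_kw_{ik}(y_i-x_i^\top\beta_k^+)^2.\tag{3}
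$$
Equation (1) is the shortcut. Equation (2) uses the local quadratic approximation of Fan and Li (2001), with the convention that a zero coefficient stays at zero. We denote the iterates by $\Psi^{(m)}$ and apply no stopping rule.

Throughout we assume that
$$
\gamma_n\to\infty\quad\text{and}\quad\gamma_n\le\sqrt n.\tag{4}
$$
This includes $\gamma_n\asymp\log n$, the range suggested by Khalili and Chen (2007, sec. 5.2).

## 3. THE CONSTRUCTION

By (2), a component is shrunk more heavily as its proportion grows. Shrinkage moves its regression plane, and hence changes the observations it receives in the next E step. We control this feedback with three kinds of design points. *Anchors* have high leverage and keep each fitted component attached to a true one. *Probes* are the points for which the components compete. Points with $x=0$ stabilize the variance and slow the proportions.

*Definition 1.* A template consists of a number $\Lambda>0$, vectors $t_k,v_k\in\mathbb R^P$ for $k\le K$, and finitely many probes $z_i\in\mathbb R^P$ with probabilities $m_i$, such that:

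T1. $t_{kj}\ne t_{lj}$ for all $j$ and all $k\ne l$.

T2. For each $i$, $z_i^\top t_k$ does not depend on $k$.

T3. If $t_{kj}=0$, then $v_{kj}>0$ and $z_{ij}=0$ for all $i$.

We call $(k,j)$ *weak* if $t_{kj}=0$ and *strong* otherwise.

Take large constants $M$ and $A$, and put $\theta_k=Mt_k+v_k$. Let $e_1,\dots,e_P$ be the coordinate vectors. Let $Q$ be the distribution that gives probability $K\Lambda/A^2$ to each anchor $Ae_j$, spreads probability $1/A$ uniformly over $[-1,1]^P$, and divides the rest among the probes in proportion to the $m_i$. Set $\nu=2$ for HARD and $\nu=1$ otherwise, and let
$$
\varepsilon_n=\nu\lambda_n^2/(\Lambda A).
$$
The model for sample size $n$ is
$$
\pi_k^0=\frac1K,\quad\sigma_0^2=1,\quad\beta_k^0=\frac{\lambda_n}{A}\theta_k,\quad
x=\begin{cases}(A/\lambda_n)z,\ z\sim Q,&\text{with probability }\varepsilon_n,\\0&\text{otherwise.}\end{cases}\tag{5}
$$
The matrix $E(xx^\top)$ is positive definite and does not depend on $n$. If $\lambda_n$ is constant, however small, then the whole model is free of $n$.

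Because of the uniform part of $Q$, no finite union of hyperplanes carries the design, so the model is identifiable (Hennig 2000). The Fisher information at $\Psi_0$ is also nonsingular. Indeed, the means $z^\top\theta_k$ are distinct for almost every $z$ in the cube, and the translates of $\varphi,\varphi',\varphi''$ by distinct amounts are linearly independent.

We describe the iteration through the rescaled coefficients $b_k=(A/\lambda_n)\beta_k$ and their shrinkage $D_k=\theta_k-b_k$. Let $s_k=\operatorname{sgn}(t_k)$ entrywise, let $\mu_{ik}=z_i^\top v_k$, and let $Y_i\sim K^{-1}\sum_l\mathrm N(\mu_{il},1)$. Define weights
$$
\tilde w_{ik}\propto\pi_k\varphi(Y_i-\mu_{ik}+z_i^\top D_k),\qquad\sum_k\tilde w_{ik}=1,
$$
and the following functions of $(\pi,D)$:
$$
F_k=\sum_im_iE\tilde w_{ik},\qquad
H_k=\Lambda I+\sum_im_i(E\tilde w_{ik})z_iz_i^\top,\qquad
g_k=\sum_im_iz_iE\{\tilde w_{ik}(Y_i-\mu_{ik})\}.
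$$
They do not involve $M$, $A$, or $n$.

*Lemma 1.* Fix a template, one of the three penalties, a sequence satisfying (4), and constants $a_0,B,\eta>0$. There are $\zeta>0$, $M$, and $A$ such that $\varepsilon_n\le\eta\lambda_n^2$ and the following holds with probability tending to 1. Simultaneously for all $\Psi$ with $\min_k\pi_k\ge a_0$, $\max_{k,j}|D_{kj}|\le B$, $|\sigma^2-1|\le\zeta$, and positive weak coefficients, we have $|(\sigma^2)^+-1|\le\zeta$ and
$$
\pi_k^+=\pi_k+\varepsilon_n(F_k-\pi_k+\xi_k),\tag{6}
$$
$$
D_{kj}^+=\{H_k^{-1}(\Lambda\pi_ks_k-g_k)\}_j+\xi_{kj}\quad\text{for strong }(k,j),\tag{7}
$$
$$
1/b_{kj}^+=(1+\xi_{kj})(1+\pi_k/b_{kj})/v_{kj}\quad\text{for weak }(k,j),\tag{8}
$$
where every $\xi$ is at most $\eta$ in absolute value.

Because the lemma is uniform in $\Psi$, one event controls all iterations and all starting values in the theorems below.

## 4. ASYMPTOTIC PROPERTIES

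Say that a parameter value is *$c$-close* to the truth if each entry differs from its true value by a relative error of at most $c$. The constants $c$ below do not depend on $n$. We begin with two components.

*Theorem 1.* Fix one of the three penalties, a sequence satisfying (4), and $a\in(0,.1]$. There are $c>0$ and models (5) with $K=2$ and $P=4$ such that, with probability tending to 1, every starting value $c$-close to $\Psi_0$ gives the following.

a. Each of the inequalities $\pi_1^{(m)}\le a$ and $\pi_1^{(m)}\ge1-a$ holds for infinitely many $m$. The increments $\pi_1^{(m+1)}-\pi_1^{(m)}$ do not tend to 0.

b. For some $(k,j)$, the positive ratio $\beta_{kj}^{(m)}/\beta_{kj}^0$ is infinitely often at least $1/6$, and infinitely often at most $a\exp(-n/\gamma_n^2)$.

The example has one probe, placed where the two true planes meet. The component that holds the probe observations gains proportion. Its penalty then grows until its plane is pulled so far from these observations that the other component takes them over, and the roles are reversed. Part b shows that variable selection is affected too: whether a coefficient appears to be zero depends on when the iteration is stopped.

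With more components, the possible behavior is much richer. Let $\mathcal H=\{u\in\mathbb R^K:\sum_ku_k=0\}$, and let $\mathcal B$ be its closed Euclidean unit ball.

*Theorem 2.* Fix one of the three penalties and a sequence satisfying (4). Let $K\ge3$, let $V:\mathcal B\to\mathcal H$ be continuous, and let $\eta>0$. There are $c,\delta>0$, step sizes $h_n\in(0,\eta]$, and models (5) with $P=3K$ for which the following holds with probability tending to 1.

Put $u^{(m)}=(\pi^{(m)}-\pi^0)/\delta$. Start from any value with $u^{(0)}\in\mathcal B$ whose coefficients and variance are $c$-close to the truth. Then $\|u^{(1)}-u^{(0)}\|\le\eta$, and
$$
\|u^{(m+1)}-u^{(m)}-h_nV(u^{(m)})\|\le\eta h_n\tag{9}
$$
for every $m\ge1$ such that $u^{(0)},\dots,u^{(m)}\in\mathcal B$.

Thus the proportions carry out Euler's method for a differential equation $\dot u=V(u)$ of our choosing, with an arbitrarily small error in the vector field. All $K-1$ free proportions take part, and the number of covariates does not depend on $V$ or $\eta$.

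*Corollary 1.* For each of the three penalties and each sequence satisfying (4), there are models (5) with the following properties, each holding with probability tending to 1.

a. For any given $K\ge3$, the proportions travel around a fixed circle infinitely many times, from every starting value $c$-close to $\Psi_0$, for some $c>0$.

b. For $K=4$, there are two fixed disjoint closed rectangles $E_0,E_1$ in a half-plane such that every sequence $(\iota_1,\iota_2,\dots)$ of zeros and ones occurs as an itinerary. That is, for some starting value that differs from $\Psi_0$ only in $\pi$, the polygon through $\pi^{(1)},\pi^{(2)},\dots$ crosses the half-plane infinitely often, and its $j$th crossing lies in $E_{\iota_j}$.

When $\lambda_n\to0$, the models (5) change with $n$. For HARD and SCAD, the next result shows that this cannot be avoided among regular models with bounded covariates. Its proof is a routine contraction argument, related to the oracle results of Fan, Xue, and Zou (2014) for the local linear approximation.

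*Theorem 3.* Consider a fixed normal FMR model with a common variance, bounded covariates, and nonsingular Fisher information at $\Psi_0$. Use HARD or SCAD with $\gamma_n\to\infty$ and $\gamma_n=o(\sqrt n)$, and let $\Psi^{(0)}=\Psi_0+O_p(n^{-1/2})$. With probability tending to 1, the iterates converge geometrically to the oracle estimator, that is, the root-$n$ consistent solution of the likelihood equations of the true submodel.

## 5. NUMERICAL CONSEQUENCES

Convergence proofs for EM algorithms usually rest on a continuous function that increases strictly at every point that is not fixed (Wu 1983). In the setting of Theorem 1, no such function exists, whether the penalized likelihood or any other. The iterates remain in a compact set on which the update is continuous. Such a function would make every limit point a fixed point, and would therefore force the increments to 0, contrary to part a.

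Two simple changes do not help. If $\pi_k$ replaces $\pi_k^+$ in (2), the proof of Lemma 1 is unchanged. If the proportions move only a fixed fraction of the way toward (1), then $\varepsilon_n$ in (6) is multiplied by that fraction, and Theorems 1 and 2 still hold.

The exact maximizer over the proportions in the M step is
$$
\pi_k^+=\frac{n^{-1}\sum_iw_{ik}}{\varrho+n^{-1}\sum_jp_n(\beta_{kj})},
$$
where $\varrho$ makes the proportions positive with sum 1 (see Lloyd-Jones et al. 2018). In our examples it differs from (1) by only $O(\gamma_n^2/n)$. By (6), however, the steps of the proportions are of the same order. A small error per step is therefore no justification for the shortcut. The exact update costs one scalar root search and never lowers the M-step objective.

## 6. CONCLUSION

The algorithm of Khalili and Chen (2007) converges locally for HARD and SCAD in a fixed regular normal model with $\gamma_n\to\infty$ and $\gamma_n=o(\sqrt n)$. This guarantee cannot be made uniform over models, and it does not extend to any fixed value of $\gamma_n/\sqrt n$ in $(0,1]$. Correct specification, identifiability, and a start at the true value do not prevent permanent oscillation, and starts near the true value can give chaos.

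The examples are worst cases. They use rare, unstandardized covariates, and their coefficients lie where all three penalties are nearly linear. We have not optimized the constants, treated data-driven tuning, or studied how often oscillation occurs in applications.

## APPENDIX: PROOFS

### Proof of Lemma 1

We drop the subscript $n$. In this proof $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly in the stated $\Psi$ and with probability tending to 1, by taking first $\zeta$ small, then $M$ large, and then $A$ large.

*The E step.* Let $\hat\varepsilon$ be the fraction of observations drawn from the first branch of (5), and let $\hat E$ denote the average over them. Because $n\varepsilon=\nu\gamma^2/(\Lambda A)\to\infty$, we have $\hat\varepsilon/\varepsilon\to1$ in probability. Put
$$
\hat F_k=\hat Ew_k,\qquad\hat H_k=\hat E(w_kzz^\top),\qquad\hat g_k=\hat E\{w_kz(y-z^\top\theta_k)\}.
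$$
The law of $(z,y)$ in this branch is free of $n$. The integrands are continuous in $(\pi,D,\sigma^2)$ on a compact set and have an integrable envelope. Hence the averages converge uniformly to their expectations, which we evaluate on each part of $Q$.

At probe $i$, condition T2 shows that the residuals $y-z_i^\top b_k$ have the joint law of $Y_i-\mu_{ik}+z_i^\top D_k$. By uniform continuity in $\sigma^2$, the probes contribute $F_k$, $H_k-\Lambda I$, and $g_k$, up to $o(1)$. For fixed $M$, the cube contributes $O(1/A)$.

At anchor $Ae_j$, an observation from component $l$ is $y=A\theta_{lj}+Z$, with $Z$ standard normal. By T1 we may assume that $|\theta_{lj}-\theta_{kj}|\ge2B+3$ for $k\ne l$. When $|Z|\le A$, the absolute residual is at most $A(B+1)$ for component $l$ and at least $A(B+2)$ for the others. Thus $w_l\to1$ uniformly as $A\to\infty$. By dominated convergence, the anchors contribute $0$, $\Lambda I$, and $0$ in the limit. Altogether,
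$$
\hat F_k=F_k+o(1),\qquad\hat H_k=H_k+o(1),\qquad\hat g_k=g_k+o(1).
$$

*The proportions.* Observations with $x=0$ have $w_k=\pi_k$. Hence $\pi_k^+=\pi_k+\hat\varepsilon(\hat F_k-\pi_k)$, which gives (6).

*The coefficients.* We have $|\beta_{kj}|/\lambda=|b_{kj}|/A=o(1)$, so $\rho(|\beta_{kj}|)=\nu\lambda\{1+o(1)\}$ for all three penalties. Fix $k$ and suppress it. Equation (2) becomes
$$
\hat HD^++\hat g=\Gamma b^+,\qquad\Gamma=\operatorname{diag}\big[\Lambda\pi\{1+o(1)\}/|b_j|\big].\tag{A.1}
$$
Let $\theta^\circ$ be $\theta$ with its weak entries replaced by 0. Then
$$
(\hat H+\Gamma)(b^+-\theta^\circ)=\hat H(\theta-\theta^\circ)+\hat g-\Gamma\theta^\circ.
$$
In a strong coordinate $\theta_j/|b_j|=s_j+O(1/M)$, so the right side is bounded. The eigenvalues of $\hat H+\Gamma$ are at least $\Lambda/2$. Therefore $D^+$ is bounded by a constant that does not depend on $\zeta$, $M$, $A$, or $n$.

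It follows that the right side of (A.1) is $\Lambda\pi s_j+o(1)$ in each strong row. By T3, a weak row or column of $H$ has $\Lambda$ on the diagonal and zeros elsewhere, and the corresponding entry of $g$ is 0. The strong rows now give (7). A weak row reads
$$
\{\Lambda+o(1)+\Gamma_{jj}\}b_j^+=\Lambda v_j+o(1),
$$
which gives (8).

*The variance.* Among the observations from the second branch of (5), the average of $y^2$ tends to 1 in probability. Because $D^+$ is bounded and $E_Q\|z\|^2$ is bounded in $A$, the other observations contribute at most $C_M\hat\varepsilon$ to (3), where $C_M$ is free of $A$. Since $\varepsilon\le2\lambda^2/(\Lambda A)$ and $\lambda\le1$, a large $A$ gives both $|(\sigma^2)^+-1|\le\zeta$ and $\varepsilon\le\eta\lambda^2$. ∎

### Proof of Theorem 1

*The template.* Put
$$
\kappa=\frac1{1-a},\qquad S=\frac{\kappa-1}2\le\frac1{18},\qquad\tau=\frac a{100},\qquad\alpha=\frac{S\tau}2.
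$$
Use the single probe $z=R(1,\alpha,0,0)^\top$, where $R$ is chosen below. Set $\Lambda=S\|z\|^2$ and
$$
t_1=(2-\alpha,1,0,1)^\top,\quad t_2=(2+\alpha,-1,1,0)^\top,\quad v_1=\tfrac34e_3,\quad v_2=\tfrac34e_4.
$$
Conditions T1–T3 hold. Both means $\mu_{1k}$ are 0, so $Y_1=Z$ is standard normal. Also $z^\top s_1=R(1+\alpha)$ and $z^\top s_2=R(1-\alpha)$.

We apply Lemma 1 with $a_0=a/4$, $B=3$, and a tolerance $\eta\le\tau$ chosen after $R$, and work on its event. Since $\|H_k^{-1}\|\le1/\Lambda$, the main term of (7) has norm at most $\sqrt3+1/(SR)\le2$ for large $R$. By (8), the weak coefficients stay in $(0,1]$. The lemma therefore applies at every step as long as both proportions are at least $a/4$.

*A switching rule.* Let $r_k=z^\top D_k/(RS)$. Because $z^\top H_k^{-1}=z^\top/(\Lambda+F_k\|z\|^2)$, equation (7) gives
$$
r_1^+=\frac{(1+\alpha)\pi_1}{S+F_1},\qquad r_2^+=\frac{(1-\alpha)\pi_2}{S+F_2},\tag{A.2}
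$$
up to errors of at most $1/(RS^2)+2\eta/S$. We make this bound smaller than $\alpha/10$. In particular, $r_k^+\ge a/8$. Moreover,
$$
\log\frac{\tilde w_{11}}{\tilde w_{12}}=\log\frac{\pi_1}{\pi_2}+RS(r_2-r_1)\Big\{Z+\frac{RS(r_1+r_2)}2\Big\}.
$$
We can thus choose $R$ so large that, whenever both proportions are at least $a/4$,
$$
r_k\ge a/8\ \text{ and }\ r_l-r_k\ge\alpha/2\quad\text{imply}\quad F_k\ge1-\tau.\tag{A.3}
$$

Write $p_m=\pi_1^{(m)}-\frac12$ and $\omega_m=F_1^{(m)}-\frac12$. At step $m$,
$$
\frac{\pi_2}{S+F_2}-\frac{\pi_1}{S+F_1}=\frac{\omega_m-\kappa p_m}{(S+F_1)(S+F_2)},
$$
and the denominator is at most 1. The factors $1\pm\alpha$ in (A.2) change this difference by at most $\alpha/S=\tau/2$. Since $\tau/2-\alpha/5\ge\alpha/2$, we obtain from (A.3) that
$$
|\omega_m-\kappa p_m|\ge\tau\quad\text{implies}\quad\big|\omega_{m+1}-\tfrac12\operatorname{sgn}(\omega_m-\kappa p_m)\big|\le\tau.\tag{A.4}
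$$
In addition, (6) gives
$$
p_{m+1}=p_m+\varepsilon_n(\omega_m-p_m+\xi_m),\qquad|\xi_m|\le\tau.\tag{A.5}
$$
Each step has length at most $2\varepsilon_n\le2\tau$.

*Confinement.* Let $p^*=1/(2\kappa)=(1-a)/2$. We show by induction that $|p_m|\le p^*+6\tau$, which keeps both proportions above $a/4$. This is clear for $m=0,1$ when $c$ is small.

If $p_m\le p^*+4\tau$, then $p_{m+1}\le p^*+6\tau$. Otherwise $p_{m-1}>p^*+2\tau$, so $\omega_{m-1}-\kappa p_{m-1}\le-2\tau$. Then (A.4) gives $\omega_m\le-\frac12+\tau$, and (A.5) gives $p_{m+1}<p_m$. The lower bound is symmetric.

*Part a.* Call $m$ *rising* if $\omega_m\ge\frac12-\tau$ and $p_m<\frac12-a$. Call it *falling* if $\omega_m\le-\frac12+\tau$ and $p_m>-\frac12+a$.

At $\Psi_0$ we have $\pi_k=F_k=\frac12$, and the right sides of (A.2) differ by $\alpha/(S+\frac12)>\alpha$. For small $c$, every allowed start therefore has $r_1^{(1)}-r_2^{(1)}\ge\alpha/2$. By (A.3), time 1 is falling.

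If $m$ is rising, then $\omega_m-\kappa p_m\ge a/2-\tau\ge\tau$. Hence
$$
\omega_{m+1}\ge\tfrac12-\tau,\qquad p_{m+1}-p_m\ge\varepsilon_n(a-2\tau).\tag{A.6}
$$
The times remain rising until $p_m\ge\frac12-a$, which happens after finitely many steps. From then on, as long as $\omega_m-\kappa p_m>-\tau$,
$$
p_{m+1}-p_m\ge\varepsilon_n\{(\kappa-1)p_m-2\tau\}\ge\varepsilon_n(.4a-2\tau)>0.
$$
Because $p_m$ is bounded, we reach a time at which $p_m\ge\frac12-a$ and $\omega_m-\kappa p_m\le-\tau$. By (A.4), the next time is falling.

In the same way, a falling time leads to $p_m\le-\frac12+a$ and then to a rising time. The two phases alternate forever, and (A.6) shows that the increments do not tend to 0.

*Part b.* Let $q_1=1/b_{13}$ and $q_2=1/b_{24}$. By (8),
$$
q_k^+/q_k=\tfrac43(1+\xi)(\pi_k+1/q_k),\qquad|\xi|\le\eta\le.001.
$$
If both $q_k$ are at least 8, their product is multiplied by at most $(1+\eta)^2(4/3)^2(5/8)^2<.7$. This cannot continue forever. Hence one of the two coefficients exceeds $1/8$, which is one sixth of its true value, infinitely often.

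By part a, each $\pi_k$ passes from below .8 to at least .9 infinitely often. Each passage contains at least $.05/\varepsilon_n-1$ consecutive steps with $\pi_k>.8$, and each such step multiplies $q_k\ge1$ by at least 1.05. Recall that $\varepsilon_n\le\eta\gamma_n^2/n$ and $n/\gamma_n^2\ge1$. For small $\eta$, the coefficient therefore falls below $\frac34a\exp(-n/\gamma_n^2)$ during every passage. ∎

### Proof of Theorem 2

For $\mu,d\in\mathbb R^K$, let $G_{\mu,d}(\pi)$ be the expectation of the probability vector with entries proportional to $\pi_k\varphi(Y-\mu_k+d_k\pi_k)$, where $Y\sim K^{-1}\sum_l\mathrm N(\mu_l,1)$. Steps 1–3 produce $h>0$, $\delta\le1/(2K)$, and a finite convex combination $G=\sum_im_iG_{\mu_i,d_i}$ such that
$$
\|G(\pi^0+\delta u)-(\pi^0+\delta u)-hV(u)\|\le h\eta/2,\qquad u\in\mathcal B.\tag{A.7}
$$
Step 4 turns $G$ into a template. In Steps 1–3, $e_k$ denotes a coordinate vector of $\mathbb R^K$.

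*Step 1: A dense cone.* Fix $l$, let $J=\{1,\dots,K\}\setminus\{l\}$, and let $U_l$ be the uniform probability vector on $J$. A *softmax field* is a map on $\mathcal B$ of the form
$$
\Phi_k(u)=\frac{\exp(c_k+\alpha_ku_k)}{\sum_{j\in J}\exp(c_j+\alpha_ju_j)}\quad(k\in J),\qquad\Phi_l(u)=0.
$$
Let $\mathcal C_l$ be the closed convex hull of these fields in the uniform norm. Let $\mathcal T_l$ be the convex cone of fields $W$ such that $U_l+hW\in\mathcal C_l$ for all small $h>0$. We claim that $\mathcal T_l$ is dense among the continuous maps $\mathcal B\to\mathcal H$ whose $l$th entry vanishes. It contains the constant ones, as we see by taking all $\alpha_k=0$.

Order $J$ as $k_1,\dots,k_{K-3},i,j$, and let $\psi(t)=1/(1+e^{-t})$. Put
$$
f_r=\psi(c_r+\alpha_ru_{k_r}),\qquad f=\psi(c+\alpha u_i+\alpha'u_j).
$$
A *sequential field* gives a fraction $f_1$ of unit mass to $k_1$, a fraction $f_2$ of the remainder to $k_2$, and so on. It divides the last remainder between $i$ and $j$ in the ratio $f:(1-f)$.

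Every sequential field belongs to $\mathcal C_l$. To see this, take independent standard logistic variables $L_r,L$, and form the softmax field whose exponents for $k_r$, $i$, and $j$ are
$$
T^{K-1-r}(c_r+\alpha_ru_{k_r}+L_r),\qquad T(c+\alpha u_i+L),\qquad-T\alpha'u_j.
$$
As $T\to\infty$, it concentrates on the first $k_r$ with a positive exponent. If there is none, it concentrates on whichever of $i$ and $j$ has the larger exponent. The logistic density is bounded, so near ties have uniformly small probability. Thus the expectation of this field, which lies in $\mathcal C_l$, converges uniformly to the sequential field.

Replacing any of the fractions $f_r,f$ by its complement gives another sequential field. The sum over all $2^{K-2}$ such choices is constant, because the field is affine in each fraction. For a sequential field $\Phi$, the map $-(\Phi-U_l)$ is therefore a constant plus a sum of terms $\Phi'-U_l$ with $\Phi'$ sequential. Hence $\mathcal T_l$ contains the linear span of all the maps $\Phi-U_l$.

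Subtracting two sequential fields whose last fractions are $f$ and $f'$ shows that this span contains
$$
(e_i-e_j)(f-f')\prod_r(1-f_r).
$$
We have $1-\psi(t)=\psi(-t)$, and $e^{-c}\psi(c+t)\to e^t$ locally uniformly as $c\to-\infty$. So the closure of the span contains $(e_i-e_j)\exp(\sum_{k\in J}\alpha_ku_k)$ for all real $\alpha_k$. The coordinates in $J$ determine $u\in\mathcal H$, and the claim follows from the Stone–Weierstrass theorem.

*Step 2: Softmax fields from probes.* Given a softmax field $\Phi$ that omits $l$, set $\mu_l=\delta^{-2}$, $d_l=\delta^{-4}$, and
$$
\mu_k=\delta^2c_k-\delta\alpha_k/K,\qquad d_k=-\delta\alpha_k\qquad(k\ne l).
$$
At $\pi=\pi^0+\delta u$, the fitted means $\bar\mu_k=\mu_k-d_k\pi_k$ equal $\delta^2(c_k+\alpha_ku_k)$ for $k\ne l$, while $\bar\mu_l\sim-\delta^{-4}/K$ as $\delta\to0$. The weights are proportional to $\pi_k\exp(Y\bar\mu_k-\bar\mu_k^2/2)$.

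For an observation $Y=\delta^{-2}+Z$ from component $l$, the weights tend to $\Phi(u)$. For an observation $Y=Z+O(\delta)$ from another component, they tend to $U_l$. By dominated convergence,
$$
G_{\mu,d}(\pi^0+\delta u)\to U_l+K^{-1}\{\Phi(u)-U_l\}\tag{A.8}
$$
uniformly on $\mathcal B$.

*Step 3: Proof of (A.7).* Because $K\ge3$, each of the vectors $e_k-e_1$ has a zero entry. We can therefore write $V=\sum_lV_l$, where $V_l:\mathcal B\to\mathcal H$ is continuous and has zero $l$th entry.

By Step 1, choose $W_l\in\mathcal T_l$ with $\|\sum_lW_l-V\|\le\eta/8$ on $\mathcal B$. Choose $h>0$ such that $U_l+K^2hW_l\in\mathcal C_l$ for all $l$. Approximate each of these $K$ fields within $h\eta/8$ by a finite convex combination of softmax fields. Replace each softmax field by its map from Step 2, and average over $l$ to obtain $G$.

Since $K^{-1}\sum_lU_l=\pi^0$, the limit of $G(\pi^0+\delta u)$ given by (A.8) is within $h\eta/4$ of $\pi^0+hV(u)$. A sufficiently small $\delta$ gives (A.7).

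*Step 4: The template.* Take linearly independent $s_1,\dots,s_K\in\{-1,1\}^{3K}$. Choose $t_k$ in the open orthant with signs $s_k$ so that T1 holds and the $2K$ vectors $s_k,t_k$ are linearly independent. A generic choice does this. Complete these vectors to a basis with $v_1,\dots,v_K$. Define the probes, with probabilities $m_i$, by
$$
z_i^\top t_k=0,\qquad z_i^\top v_k=\mu_{ik},\qquad z_i^\top s_k=d_{ik}.
$$
Condition T2 holds, there are no weak coordinates, and $F(\pi,D)=G(\pi)$ when $D_k=\pi_ks_k$ for all $k$.

Apply Lemma 1 with $a_0=1/(2K)$, $B=2$, and tolerance $\eta'$. The functions $g_k$ and $H_k-\Lambda I$ are bounded and free of $\Lambda$. Hence (6) and (7) give
$$
D_k^+=\pi_k^+s_k+O(1/\Lambda+\eta').
$$
For large $\Lambda$ and small $\eta'$ and $c$, the lemma thus applies as long as $u^{(m)}\in\mathcal B$.

The function $F$ is free of $\Lambda$ and uniformly continuous on compact sets. By taking $\Lambda$ large and $\eta'$ small, we ensure that the vector $F+\xi$ in (6) is within $h\eta/2$ of $G(\pi^{(m)})$ for $m\ge1$. Together with (A.7), this proves (9) with $h_n=\varepsilon_nh/\delta$. Finally, $\varepsilon_n\le\eta'$, so a small $\eta'$ also gives $h_n\le\eta$ and $\|u^{(1)}-u^{(0)}\|\le\eta$. ∎

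### Proof of Corollary 1

For part a, take a circle of radius $1/3$ through the origin of $\mathcal H$. Let $d(u)$ be the distance to it, and let $\vartheta$ be the angle about its center. Choose a continuous $V$ equal to $\partial/\partial\vartheta-\nabla(d^2/2)$ near the tube $\{d\le1/6\}$.

By (9), a step from a point of the tube changes $d^2$ by $-2h_nd^2+O(\eta h_n)$, and increases $\vartheta$ by $h_n\{1+O(\eta)\}$. For small $\eta$ and $c$, the point $u^{(1)}$ lies in the tube, the iterates never leave it, and $\vartheta\to\infty$.

For part b, we use the horseshoe of Smale (1967) and the usual crossing argument (see Kennedy and Yorke 2001). The horseshoe is a diffeomorphism $\chi$ of the plane, reached from the identity by a smooth compactly supported isotopy, with the following property. The square $[-1,1]^2$ contains disjoint closed vertical strips $E_0,E_1$. Each is mapped into $\mathbb R\times(-1,1)$, and its two vertical sides are mapped strictly beyond opposite vertical sides of the square.

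Take a disk containing $[-3,3]^2$ and the support of the isotopy. Rotate a scaled copy of it about an axis to form a solid torus in the interior of $\mathcal B$. Let $V$ be a smooth field that rotates at unit angular speed and carries out the isotopy while $\vartheta\in[0,\pi]$. Its return map on the half-plane $\vartheta=0$ is $\chi$.

By (9) and Gronwall's inequality, if the polygon of iterates crosses this half-plane at a point $w$ of the square, then its next crossing is within $O(\eta)$ of $\chi(w)$. The angle increases strictly along the polygon, and the update is continuous. Hence each crossing point depends continuously on the starting value.

Let $u^{(0)}$ range over the copy of $[-2,2]\times\{0\}$ at angle $3\pi/2$. For small $\eta$, the first crossing point traces a path that traverses the square from one vertical side to the other. Restrict to a closed interval of starting values on which this path lies in $E_{\iota_1}$ and joins its vertical sides. On this interval, the second crossing point again traverses the square. Restrict to a subinterval for $E_{\iota_2}$, and continue. The nested closed intervals have a common point, which is the required starting value. ∎

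### Proof of Theorem 3

Write $\Psi=(\Psi_1,\Psi_2)$, where $\Psi_2$ contains the coefficients whose true value is 0. All bounds below hold with probability tending to 1, with constants free of $n$. The sample averages of $w_k$, $w_kxx^\top$, $w_kxy$, and $w_ky^2$ converge uniformly near $\Psi_0$, as do their first derivatives in $\Psi$, because they have envelopes that are polynomials in $|y|$.

Let $T_n$ be the unpenalized EM map of the true submodel. The derivative of its population version at the true value is $I-I_c^{-1}I_o$, where $I_c$ and $I_o$ are the complete-data and observed-data information matrices of the submodel (Dempster, Laird, and Rubin 1977). Since $0\prec I_o\preceq I_c$, this derivative has norm less than 1 in the norm defined by $I_c$, which we use for $\Psi_1$.

Thus $T_n$ is a contraction, with some constant $q\in(0,1)$, on a fixed ball about the true value. It moves that value by $O_p(n^{-1/2})$. Its fixed point $\hat\Psi_1$ is therefore root-$n$ consistent, and is the oracle estimator.

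Put $r_n=\lambda_n/\sqrt{\gamma_n}$, and suppose that $\|\Psi_1-\hat\Psi_1\|$ and $\|\Psi_2\|$ are at most $r_n$. For large $n$, the function $\rho_n$ vanishes at the coefficients in $\Psi_1$ and is at least $\lambda_n$ at those in $\Psi_2$. Fix a component and discard any coefficients that are already 0. Let
$$
\Sigma=n^{-1}\sum_iw_{ik}x_ix_i^\top,\qquad\ell=n^{-1}\sum_iw_{ik}x_iy_i,
$$
partitioned according to $(\Psi_1,\Psi_2)$. Eliminating the first block from (2) gives
$$
(\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}+\Gamma)\beta_{(2)}^+=\ell_2-\Sigma_{21}\Sigma_{11}^{-1}\ell_1,
$$
where $\Gamma$ is diagonal with entries at least a positive constant times $\lambda_n/\|\Psi_2\|$.

The right side is $O_p(n^{-1/2})$ at $\Psi_0$ and is Lipschitz in $\Psi$, so it is $O(r_n)$ uniformly. The Schur complement on the left is positive semidefinite. Consequently,
$$
\|\Psi_2^+\|\le C_1\gamma_n^{-1/2}\|\Psi_2\|.
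$$
Next, $\Psi_1^+$ is a Lipschitz function of $(\Psi_1,\Psi_2,\Psi_2^+)$ that equals $T_n(\Psi_1)$ when the last two arguments vanish. Hence
$$
\|\Psi_1^+-\hat\Psi_1\|\le q\|\Psi_1-\hat\Psi_1\|+C_2\|\Psi_2\|.
$$
Let $C=\max(1,2C_2/q)$ and $N(\Psi)=\|\Psi_1-\hat\Psi_1\|+C\|\Psi_2\|$. For large $n$, the last two bounds show that $N(\Psi^+)\le qN(\Psi)$ whenever $N(\Psi)\le r_n$. Since $n^{-1/2}=o(r_n)$, the starting value satisfies this condition with probability tending to 1, and the result follows. ∎
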